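# Random Shortlists Attain the Information Limit for Finite-Library Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a squared Hilbert loss, the best of $N$ candidate predictions is determined by $r$ linear functionals of the hidden target, where $r$ is the dimension of the span of candidate differences. Liang and Liu showed that no fixed linear observation of smaller dimension is always correct. We prove a sharp bound on what can be achieved below this threshold. For every library, a procedure that makes $k$ exact linear measurements finds the winner with worst-case probability at most $(k+1)/(r+1)$, even if it is adaptive and randomized. For every affinely independent library, this value is attained by comparing a random shortlist of $k+1$ candidates. The same rule is exactly optimal for every top-$j$ criterion. If the winner of such a library leads by a fraction $\gamma$ of the loss span, the optimal probability rises by at most $C/\sqrt{\log(1/\gamma)}$, uniformly in the library size. We also obtain a quantitative kernel condition and the sharp exponent for recovering the complete ranking from a proportional budget.

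## 1 Introduction

A library of surrogate models offers several predictions for one physical input, while the reference solution that would rank them is unavailable. Partial information about that reference may still be affordable, for instance through linear quantities of interest. The central question of this paper is how reliably the best candidate can be selected from a given number of such quantities.

Liang and Liu [1, Theorem 1] answered this question for error-free decisions from a fixed observation. Let $\mathcal D$ be the span of the candidate differences. They proved that a bounded linear map $T$ determines the winner, or the complete ranking, for all targets exactly when $\ker T\subseteq\mathcal D^\perp$. At least $\dim\mathcal D$ measurements are therefore needed. Their proof exhibits two indistinguishable targets that depend on $T$. It does not constrain a procedure that randomizes its measurements and occasionally fails, although such procedures often reduce dimension drastically.

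Existing lower bounds address neighbouring questions. The cut-dimension method [2, 3] applies a similar kernel argument to adaptive queries, again for deterministic algorithms. For randomized algorithms, general lower bounds for linear reconstruction problems are available in terms of Bernstein widths; see [4]. The closest result for optimization that we know is due to Krieg [5, Theorem 1.3]. Applied to the unit ball of $\ell_\infty^N$, it shows that about $N/4$ randomized linear measurements leave an error of order at least $1/N$ in the largest coordinate. Communication bounds for the maximum norm [6] count bits, and so do not directly limit exact real answers. Lower bounds for adaptive sparse recovery [7] concern a spike that stands out from Gaussian noise. None of these results determines the probability of correct selection. Nonlinear information behaves differently: logarithmically many adaptive continuous measurements are sufficient [8] and necessary [9] to approximate a vector.

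We prove the sharp bound for adaptive randomized linear measurements. The main step constructs a distribution on which each linear measurement can reveal, up to a small error, the sign of only one coordinate. A chain of faces then encodes $r$ such signs in an arbitrary library of comparison dimension $r$. The average error per coordinate does not depend on $r$, which allows the bound to persist for well-separated candidates.

Several ingredients are classical. Averaging over a hard distribution is the method of Bakhvalov and Yao [10, 11]. Widely spread scales are used to neutralize numerical information in the secretary problem [12], and our encoding is a lexicographic perturbation [13]. Rescaled projections and their derivatives are standard in interior-point methods [14]. The new ingredient is the sign-flip inequality of Proposition 1. It rests on an integral identity that forces the rescaled leverage scores of any adaptive procedure towards zero or one.

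## 2 Results

We first state the optimal selection bound and reduce it to a statement about signs. We then treat random kernels, separated candidates and complete rankings. The analytic estimates are proved in Methods. Throughout, $C$ denotes an absolute constant that may change between occurrences.

### 2.1 Selection probability is limited by the measured fraction of the comparison space

Let $y_1,\ldots,y_N$ be known points of a real Hilbert space $\mathcal H$, and let $t\in\mathcal H$ be the hidden target. The losses $R_n(t)=\|t-y_n\|^2$ have affine gaps,
$$
R_n(t)-R_m(t)=\|y_n\|^2-\|y_m\|^2+2\langle t,y_m-y_n\rangle. \tag{1}
$$
Set $\mathcal D=\operatorname{span}\{y_n-y_1\}$ and assume $r=\dim\mathcal D\ge1$. The library is *affinely independent* if $N=r+1$, which is the generic case when $\dim\mathcal H\ge N-1$. A candidate is *top-$j$* if fewer than $j$ candidates have strictly smaller loss. A *winner* is a top-1 candidate, so ties are always resolved in favour of the selector.

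A *procedure* draws a random seed and requests exact values $\langle a_1,t\rangle,\langle a_2,t\rangle,\ldots$. Each $a_m\in\mathcal H$, the stopping decision and the output may depend measurably on the seed and the earlier answers. For $a_m$, this means that $\langle a_m,h\rangle$ is measurable for every $h$. The number $K$ of requests is finite for every seed and target. The procedure has *budget* $k$ if $K\le k$ always.

For integers $0\le k\le r$ and $1\le j\le r$, define
$$
p_j(k)=\sup_{\text{budget }k}\ \inf_{t\in\mathcal H}\ \mathbb P(\text{the output is top-}j\text{ at }t),
\qquad
b_j(k)=1-\frac{\binom{r-k}{j}}{\binom{r+1}{j}}.
$$

**Theorem 1 (Optimal selection from adaptive randomized linear observations).** *For every library, the following statements hold.*

1. *For all $j$ and $k$, one has $p_j(k)\le b_j(k)$. In particular,*
$$
p_1(k)\le\frac{k+1}{r+1}. \tag{2}
$$
2. *A procedure that returns a winner with probability at least $p$ for every target satisfies $\sup_t\mathbb E K\ge p(r+1)-1$.*
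3. *If the library is affinely independent, then $p_j(k)=b_j(k)$. One nonadaptive procedure attains this value for all $j$ simultaneously.*

*There is a point $t_0$ such that statements 1 and 2 remain valid when the targets are restricted to any neighbourhood of $t_0$.*

*Proof.* Statements 1 and 2, including their local form, are proved in Section 2.3. For statement 3, choose $k+1$ of the $r+1$ candidates uniformly at random. By Eq. (1), $k$ measurements give all gaps within this shortlist. Return its best member. For a fixed target, order the library by loss, breaking ties by index. The output is top-$j$ whenever the shortlist meets the first $j$ candidates. This has probability $b_j(k)$. ∎

The dimension bound of [1] is the case $p=1$ for a fixed observation. Theorem 1 shows that each missing measurement costs at least $1/(r+1)$ in success probability. For example, 99% reliability requires $k+1\ge0.99(r+1)$, whatever the geometry of the library.

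### 2.2 A linear measurement reveals one sign of a multiscale vector

Let $f(z)=30(z-1)^2(2-z)^2$ on $(1,2)$ and $f=0$ elsewhere. This is a $C^1$ probability density. Fix $L\ge1$ and put $g(s)=L^{-1}f(1+s/L)$. Take independent variables $s_1,\ldots,s_r$ with density $g$ and $\xi_1,\ldots,\xi_r$ with density $f$, and set
$$
X_i=e^{s_i}\xi_i\in(1,2e^L). \tag{3}
$$
For $J\subseteq\{1,\ldots,r\}$, let $S_J$ reverse the signs of the coordinates in $J$. For a deterministic procedure on $\mathbb R^r$, let $\tau(x)$ denote its transcript at input $x$, and let $K(x)$ be the number of requests.

**Proposition 1 (Sign-flip inequality).** *For every deterministic procedure on $\mathbb R^r$, there are random variables $q_1,\ldots,q_r\in[0,1]$, depending on $(s,\xi)$, and numbers $\varepsilon_1,\ldots,\varepsilon_r\ge0$ such that*
$$
\sum_i(1-q_i)\le K(X),\qquad \sum_i\varepsilon_i\le \frac{Cr}{\sqrt L}. \tag{4}
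$$
*For every $J$ and every Borel function $\chi$ with values in $[0,1]$, they satisfy*
$$
\mathbb E\,\chi(\tau(S_JX))\ \ge\ \mathbb E\Big[\chi(\tau(X))\prod_{i\in J}q_i\Big]-|J|^{3/2}\sum_{i\in J}\varepsilon_i. \tag{5}
$$

The proof is given in Methods. If the procedure only reads individual coordinates, Eq. (5) holds without error when $q_i$ indicates that coordinate $i$ was not read. The proposition shows that arbitrary adaptive linear combinations obey almost the same constraint.

### 2.3 Every library contains a search problem with $r+1$ outcomes

The next lemma transfers signs to candidate comparisons. It requires no general-position assumption.

**Lemma 1 (Sign encoding).** *There is a point $t_0$ with the following property. For every neighbourhood $\mathcal U$ of $t_0$ and every $M\geq1$, there are an affine map $x\mapsto t(x)$ from $\mathbb R^r$ to $\mathcal H$ and a level map $\kappa:\{1,\ldots,N\}\to\{0,\ldots,r\}$ such that, whenever $1\le|x_i|\le M$ for all $i$:*

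1. *$t(x)\in\mathcal U$, and the ordering of the losses at $t(x)$ determines the signs of $x$.*
2. *If $J\subseteq\{0,\ldots,r\}$ and $x$ is negative exactly on $J\setminus\{0\}$, then every candidate $n$ with $\kappa(n)\notin J$ is strictly worse than at least $|J|$ candidates.*

*Proof.* Choose $t_0$ so that the affine hull of its winners has maximal dimension. Suppose this dimension is less than $r$. Take a nonzero $h\in\mathcal D$ orthogonal to all differences of winners. After a change of sign, some candidate has a larger value of $\langle h,y_n\rangle$ than the winners. As the target moves from $t_0$ in direction $h$, the winners remain tied until a candidate with a larger value catches up. That candidate lies outside their affine hull, contradicting maximality.

The winners at $t_0$ therefore have an $r$-dimensional convex hull $\mathcal K_0$. Choose faces
$$
\mathcal K_0\supset\mathcal K_1\supset\cdots\supset\mathcal K_r=\{y_*\},
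$$
each a facet of its predecessor. Choose $u_i\in\mathcal D$ with $\langle u_i,y_*-y\rangle\ge0$ on $\mathcal K_{i-1}$ and equality exactly on $\mathcal K_i$. Give level $i$ to the winners in $\mathcal K_{i-1}\setminus\mathcal K_i$, and level $0$ to all remaining candidates. Every level occurs, because each face is the convex hull of the winners it contains.

Set $t(x)=t_0+\sum_{l=1}^r\eta^lx_lu_l$ with $\eta>0$. For a candidate $n$ of level $i\ge1$, Eq. (1) gives
$$
R_n(t(x))-R_*(t(x))=2\eta^ix_i\langle u_i,y_*-y_n\rangle+O(\eta^{i+1}M),
$$
and the displayed inner product is positive. For small $\eta$, this gap has the sign of $x_i$ for all admissible $x$. Decrease $\eta$ until $t(x)\in\mathcal U$ and every non-winner at $t_0$ remains strictly worse than every winner at $t_0$. This proves statement 1.

For statement 2, a non-winner at $t_0$ is beaten by at least $r+1$ candidates. Now let $n$ be a winner at $t_0$ with $\kappa(n)\notin J$. Its loss is at least $R_*$, so it is beaten by a candidate of each level in $J\setminus\{0\}$. If $0\in J$, then $\kappa(n)\ge1$, and $n$ is also beaten by $y_*$. ∎

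*Proof of Theorem 1, statements 1 and 2.* Apply Lemma 1 with $M=2e^L$. Let $J$ be a uniform $j$-element subset of $\{0,\ldots,r\}$, independent of $X$, and use the target $t(S_{J\setminus\{0\}}X)$.

Fix the seed. Since $t(\cdot)$ is affine, the procedure becomes a deterministic procedure on $\mathbb R^r$. Let $o(\tau)$ be the level of its output. By Lemma 1, the output fails to be top-$j$ whenever $o(\tau)\notin J$.

Put $q_0=1$, apply Eq. (5) with $\chi=\mathbf 1\{o\notin J\}$, and average over $J$. Each index belongs to $J$ with probability $j/(r+1)$. Writing $\sigma_j$ for the elementary symmetric polynomial of degree $j$, we obtain
$$
\mathbb P(\text{failure})\ge\binom{r+1}{j}^{-1}\mathbb E\,\sigma_j\big((q_i)_{i\ne o(\tau(X))}\big)-\frac{Cj^{5/2}}{\sqrt L}. \tag{6}
$$
By Eq. (4), the arguments of $\sigma_j$ sum to at least $r-K(X)$.

If numbers in $[0,1]$ sum to at least an integer $\nu\ge0$, then $\sigma_j\ge\binom\nu j$. To see this, first decrease them until the sum equals $\nu$. Transferring mass between two fractional entries changes $\sigma_j$ concavely, so one of them can be moved to $0$ or $1$ without increasing $\sigma_j$. Repetition ends with $\nu$ ones and all other entries zero.

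For budget $k$, take $\nu=r-k$ and average Eq. (6) over the seed. The average success probability then satisfies
$$
\mathbb P(\text{success})\le b_j(k)+\frac{Cj^{5/2}}{\sqrt L}. \tag{7}
$$
For $j=1$, Eq. (6) needs no fixed budget and gives
$$
\mathbb P(\text{success})\le\frac{1+\mathbb E K(X)}{r+1}+\frac C{\sqrt L}. \tag{8}
$$
All targets used lie in $\mathcal U$. Letting $L\to\infty$ proves both statements and their local form. ∎

### 2.4 The kernel condition has a sharp probabilistic form

For a nonadaptive procedure, the seed determines a finite-rank observation $T$. Only the measured directions that lie inside $\mathcal D$ contribute to the bound. Write $P_V$ for orthogonal projection onto a closed subspace $V$.

**Corollary 1 (Quantitative kernel condition).** *Let $\mathcal H$ be separable. If a nonadaptive procedure returns a winner with probability at least $p$ for every target, then*
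$$
\mathbb P(\ker T\not\subseteq\mathcal D^\perp)\le\mathbb E\dim P_{\mathcal D}(\ker T)\le(r+1)(1-p). \tag{9}
$$

*Proof.* The first inequality is immediate. Put $V=(\ker T)^\perp$, $V_0=V\cap\mathcal D$ and $V_1=V\ominus V_0$. Then $\dim P_{\mathcal D}(\ker T)=r-\dim V_0$, and observing $Tt$ is equivalent to observing $P_Vt$.

Let $\Gamma$ be an independent centred Gaussian vector in $\mathcal D^\perp$ whose covariance is injective on that space. We have $P_{V_0}\Gamma=0$. Moreover, $P_{V_1}\Gamma$ is nondegenerate on $V_1$, because $V_1\cap\mathcal D=\{0\}$.

For $b>0$, define a new procedure that measures only $P_{V_0}t$ and passes $P_{V_0}t+bP_{V_1}\Gamma$ to the original decision rule. Passing $P_V(t+b\Gamma)$ instead would succeed with probability at least $p$, since $t+b\Gamma$ has the same winners as $t$. For fixed $t$ and $T$, the total variation distance between these two Gaussian inputs tends to zero as $b\to\infty$.

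The target distribution in Eq. (8) does not depend on $b$. Dominated convergence therefore gives
$$
p\le\frac{1+\mathbb E\dim V_0}{r+1}+\frac C{\sqrt L}.
$$
Let $L\to\infty$. ∎

At $p=1$, Eq. (9) gives the kernel condition of [1] almost surely. For an affinely independent library, the random shortlist attains the second inequality for every $k$, and attains both when $k=r-1$.

### 2.5 The limit persists for margins independent of library size

An exact-selection bound could in principle reflect only negligible differences in loss. We now exclude this explanation for affinely independent libraries. Write $R_{(1)}\le\cdots\le R_{(N)}$ for the ordered losses. Define $p_j(k;\gamma)$ as $p_j(k)$, with the infimum restricted to targets satisfying
$$
R_{(j+1)}-R_{(j)}\ge\gamma\,(R_{(N)}-R_{(1)})>0. \tag{10}
$$

**Theorem 2 (Dimension-free margin bound).** *For every affinely independent library and every $0<\gamma<1$,*
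$$
b_j(k)\le p_j(k;\gamma)\le b_j(k)+\frac{Cj^{5/2}}{\sqrt{\log(1/\gamma)}}. \tag{11}
$$

*Proof.* The shortlist gives the lower bound. For the upper bound, we may assume $\gamma\le1/16$ by enlarging $C$. Put $L=\log(1/(4\gamma))$, so that $L\ge\frac12\log(1/\gamma)\ge1$.

Label the candidates $0,\ldots,r$. By affine independence and Eq. (1), there is an affine map $t(x)$ with $R_i(t(x))-R_0(t(x))=x_i$ for $i\ge1$. For $|J|=j$, the top-$j$ candidates at $t(S_{J\setminus\{0\}}X)$ are exactly those in $J$. They are separated from the rest by at least $1$, and the loss span is at most $4e^L=1/\gamma$. Thus Eq. (10) holds. The derivation of Eq. (7) applies with $\kappa(i)=i$ and proves the claim. ∎

The span-normalized regret used in [1] is the excess loss of the selected candidate divided by $R_{(N)}-R_{(1)}$. Under Eq. (10) with $j=1$, every wrong choice has regret at least $\gamma$. Keeping this regret below $\gamma$ with probability $p$ therefore requires
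$$
k+1\ge\Big(p-\frac{C}{\sqrt{\log(1/\gamma)}}\Big)N,
$$
whereas $k+1\ge pN$ suffices for zero regret with that probability.

Some dependence on $\gamma$ is necessary. Suppose $j=1$, $\gamma>1/2$ and $N$ is even, and group the candidates in pairs. The pair containing the winner has the smallest total loss. Hence $N/2-1$ measurements identify that pair, and one more identifies the winner.

### 2.6 Complete rankings become unlikely much faster than winners

Let $p_{\rm ord}(k)$ be the optimal worst-case probability of returning the complete weak ordering, or equivalently all pair labels, with budget $k$.

**Theorem 3 (Recovery of the complete ordering).** *Put $n=r+1$ and $\nu=n-k$. For every library,*
$$
p_{\rm ord}(k)\le\min\left\{2^{k-r},\ 2\Big(13\sqrt{n^3\log(4n)/\nu^5}\Big)^{\nu}\right\}. \tag{12}
$$
*For affinely independent libraries with $k\le\alpha r$, where $\alpha<1$ is fixed,*
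$$
p_{\rm ord}(k)=r^{-(1+o(1))(r-k)}\qquad(r\to\infty). \tag{13}
$$

*Proof.* The first bound follows from a count in the spirit of the partition bound for decision trees [15]. Use Lemma 1 with $M=2e^L$ and fix the seed. The reported ordering supplies a guess for the set of negative coordinates. Let $\pi(J',J)$ be the probability of guessing $J$ on input $S_{J'}X$.

Apply Proposition 1 to the procedure composed with $S_J$, and sum Eq. (5) over all flipped sets. Since $\prod_i(1+q_i)\ge2^{\sum_iq_i}\ge2^{r-k}$,
$$
\sum_{J'}\pi(J',J)\ge2^{r-k}\pi(J,J)-O_r(L^{-1/2}).
$$
The sum of the left side over $J$ is at most $2^r$. The average of $\pi(J,J)$ is therefore at most $2^{k-r}+O_r(L^{-1/2})$. Average over the seed and let $L\to\infty$.

For the second bound, choose $n$ affinely independent candidates. Let $z$ be standard Gaussian in $\mathbb R^n$, and choose the target affinely in $z$ so that their losses equal $z$ up to a common constant. Fix the seed and add requests until exactly $k$ independent functionals of $z$ have been measured. Given the transcript, $z$ has density at most $(2\pi)^{-\nu/2}$ on an affine space of dimension $\nu$; see Eq. (14) below. A ball of radius $\rho$ thus has conditional probability at most $(e\rho^2/\nu)^{\nu/2}$.

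With probability at least $1/2$, all $|z_i|\le a=\sqrt{2\log(4n)}$. Divide $[-a,a]$ into $\nu$ equal intervals and round each coordinate to its interval midpoint. This moves $z$ by at most $\rho=a\sqrt n/\nu$. Given the ordering, the rounded vector is determined by the interval occupancies, which have at most $\binom{n+\nu}{\nu}\le(2en/\nu)^\nu$ values. Hence
$$
\tfrac12p_{\rm ord}(k)\le(2en/\nu)^\nu\,(ea^2n/\nu^3)^{\nu/2},
$$
which proves Eq. (12).

For Eq. (13), order $k+1$ candidates exactly and insert the others uniformly at random, one at a time. Each insertion has at most $2r+1$ possible positions, including ties. Thus $p_{\rm ord}(k)\ge(2r+1)^{k-r}$. When $k\le\alpha r$, the base of the second bound in Eq. (12) is $O_\alpha(\sqrt{\log r}/r)$, so the exponents agree. ∎

## 3 Discussion

The comparison dimension controls selection at every level of reliability. For an affinely independent library, the worst-case optimum uses only pairwise gaps chosen in advance. Neither adaptivity nor more elaborate linear functionals improve it, and a small fixed margin changes it only slightly, however large the library is.

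The argument also applies outside the squared-loss setting. The construction in Lemma 1 needs only affine gaps, and it works at any $t_0$ if $r$ is replaced by the affine dimension of the winners there. For example, consider a connected graph with positive edge weights whose minimum-cut incidence vectors span a space of dimension $c$. These vectors have affine dimension $c-1$. Finding a minimum cut with probability $p$ for all nearby weights therefore takes at least $pc-1$ linear queries in worst-case expectation. This extends the cut-dimension method of [2, 3] to randomized search for a minimum cut.

Three limitations remain. For affinely dependent libraries, Eq. (2) is an upper bound that need not be attained. The dependence on $\gamma$ and $j$ in Eq. (11) is not claimed to be optimal. Finally, the hard targets need not solve a prescribed governing equation, so selection on a restricted physical solution set can be easier.

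## 4 Methods

### Transcripts and fibres

Fix a deterministic procedure on $\mathbb R^r$. A request in the span of earlier requests has a known answer and can be skipped. Every other request can be replaced by its normalized component orthogonal to the earlier ones, since the two answers determine each other.

The transcript $\tau(x)$ is the list of the remaining $m\le\min\{K(x),r\}$ answers. It determines the output and an $m\times r$ matrix $A=A_\tau$ with orthonormal rows. The inputs producing $\tau$ form the affine fibre $F_\tau=\{x:Ax=\tau\}$.

Let $d\tau$ denote Lebesgue measure on the complete transcripts of each length. For Borel $\phi\ge0$,
$$
\int_{\mathbb R^r}\phi(x)\,dx=\int\Big(\int_{F_\tau}\phi\Big)\,d\tau, \tag{14}
$$
where affine spaces carry their Euclidean volume and points have mass one. Indeed, at each unfinished history, the next request is a unit vector parallel to the current fibre. Fubini's theorem slices that fibre by the next answer, and at most $r$ repetitions give Eq. (14). The matrix $A$ is constant on each fibre, so we never differentiate the adaptive rule.

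### Rescaled leverage scores

For $x\in(0,\infty)^r$, write $D_x=\operatorname{diag}(x)$. For a fixed $A$, define
$$
B(x)=A^{\mathsf T}(AD_x^2A^{\mathsf T})^{-1}A,\qquad P(x)=D_xB(x)D_x,
$$
with both matrices zero if $m=0$. Then $P(x)$ is the orthogonal projection onto $D_x\operatorname{ran}A^{\mathsf T}$, and $I-P(x)$ projects onto $D_x^{-1}\ker A$. Put
$$
\ell_i(x)=P_{ii}(x),\qquad v_i(x)=\ell_i(x)(1-\ell_i(x))=\sum_{l\ne i}P_{li}(x)^2. \tag{15}
$$
The scores $\ell_i$ lie in $[0,1]$ and sum to $m$. Differentiating the inverse gives
$$
\partial_{x_i}B=-2x_iBe_ie_i^{\mathsf T}B,\qquad
x_i\partial_{x_i}\ell_l=2\ell_i\mathbf 1\{l=i\}-2P_{li}^2. \tag{16}
$$
In all expectations below, $A=A_{\tau(X)}$.

Let $w=(e^{s_1},\ldots,e^{s_r})$, $d_i=\min\{\xi_i-1,2-\xi_i\}$ and $\psi_i=-f'(\xi_i)/f(\xi_i)$. The formula for $f$ gives
$$
|\psi_i|\le2/d_i,\qquad |(\log f)''(\xi_i)|\le4/d_i^2,\qquad \mathbb E\,d_i^{-2}\le30. \tag{17}
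$$
In particular, $\int g'^2/g=L^{-2}\mathbb E\psi_1^2\le C/L^2$. Such quotients are set to zero where the density vanishes.

**Lemma 2 (Leverage scores approach zero or one).** *Every deterministic procedure satisfies*
$$
\mathbb E\sum_i v_i(X)\le \frac{Cr}L,\qquad \mathbb E\sum_i\frac{v_i(w)}{d_i^2}\le \frac{Cr}L. \tag{18}
$$

*Proof.* The density of $\log X_i$ is $h(u)=\mathbb E\,g(u-\log\xi_1)$. By Cauchy–Schwarz,
$$
\int h'^2/h\le\int g'^2/g\le C/L^2.
$$
The density $\mu(x)=\prod_ih(\log x_i)/x_i$ of $X$ is $C^1$ and has compact support in the open positive orthant. With $\beta_i=(h'/h)(\log x_i)$, it satisfies $x_i\partial_{x_i}\mu=(\beta_i-1)\mu$.

Fix a transcript. Define $p(x)=P(x)\mathbf 1$ and the vector field $W(x)=D_x(\mathbf 1-p(x))$. Since $x_ip_i=x_i^2(Bx)_i$, Eq. (16) gives
$$
\partial_{x_i}(x_ip_i)=2p_i+\ell_i-2\ell_ip_i.
$$
Because $P$ is an orthogonal projection, $\sum_ip_i=\sum_ip_i^2$. Consequently,
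$$
\begin{aligned}
\operatorname{div}(\mu W)
&=\mu\sum_i\big[(1-p_i)\beta_i-p_i-\ell_i+2\ell_ip_i\big]\\
&=\mu\sum_i\big[(1-p_i)\beta_i-(p_i-\ell_i)^2-v_i\big].
\end{aligned}
$$
We have $AW=0$ throughout the orthant. The divergence above therefore equals the divergence along $F_\tau$, and its integral over $F_\tau$ vanishes. Equation (14) yields the identity
$$
\mathbb E\sum_i\big[(p_i-\ell_i)^2+v_i\big]=\mathbb E\sum_i(1-p_i)\beta_i,
$$
with all functions evaluated at $X$. Since $\|\mathbf 1-p\|\le\sqrt r$ and $\mathbb E\|\beta\|^2\le Cr/L^2$, the first bound follows.

For the second bound, use the variational formulas for the diagonal of a projection:
$$
\ell_i(x)=\max_{0\ne z\in\operatorname{ran}A^{\mathsf T}}\frac{x_i^2z_i^2}{\|D_xz\|^2},
\qquad
1-\ell_i(x)=\max_{0\ne z\in\ker A}\frac{x_i^{-2}z_i^2}{\|D_x^{-1}z\|^2},
$$
where an empty maximum is zero. Since $w\le X\le2w$ coordinatewise, each expression changes by a factor of at most four between $X$ and $w$. Thus $v_i(w)\le16v_i(X)$.

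Given $X$, the density of $\xi_i$ at $z$ is proportional to $f(z)g(\log X_i-\log z)$. Suppose $2\le\log X_i\le L-1$. The argument of $g$ then stays in $[1,L-1]$, where $|(\log g)'|\le2$. The conditional density is therefore at most $4f$, and $\mathbb E[d_i^{-2}\mid X]\le120$.

Otherwise, $s_i<2$ or $s_i>L-2$. The latter event has probability at most $C/L$ and is independent of $\xi_i$. Hence
$$
\mathbb E[v_i(w)d_i^{-2}]\le C\,\mathbb E v_i(X)+C/L.
$$
Summing over $i$ completes the proof. ∎

### Proof of the sign-flip inequality

From now on, $P$, $\ell_i$ and $v_i$ are evaluated at $w$. They depend only on $(\tau,s)$. Put $Q=I-P$ and $q_i=1-\ell_i$, so that $\sum_i(1-q_i)=m\le K(X)$. Define
$$
Y_i=\Big(\frac{v_i}{d_i^2}+\sum_{l\ne i}\frac{P_{li}^2}{d_l^2}\Big)^{1/2},
\qquad U_i=1+|(P\psi)_i|+Y_i.
$$
Then $v_i\le Y_i$, and Eq. (15) gives $\sum_iY_i^2=2\sum_iv_i/d_i^2$. Lemma 2, Eq. (17) and $\|P\psi\|\le\|\psi\|$ imply
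$$
\sum_i\mathbb EY_i^2\le Cr/L,\qquad \sum_i\mathbb EU_i^2\le Cr. \tag{19}
$$

Equation (5) is trivial for $J=\varnothing$. Fix $J$ with $j=|J|\ge1$, let $\Pi$ be the coordinate projection onto $J$, and set
$$
\lambda=\sum_{i\in J}\ell_i,\qquad \theta=\max\{1-4\lambda,0\}.
$$
This cutoff satisfies
$$
\theta\ge\prod_{i\in J}q_i-8\sum_{i\in J}v_i. \tag{20}
$$
Indeed, if $\ell_i\le1/2$ for all $i\in J$, then $\lambda\le2\sum_Jv_i$. If some $i\in J$ has $\ell_i>1/2$, then the product is at most $q_i\le2v_i$.

**Step 1: reflection within a fibre.** Let $\Phi(z)=\prod_if(z_i)$. For fixed $(\tau,s)$, the affine space $\mathcal F=D_w^{-1}F_\tau$ has direction space $\operatorname{ran}Q$. By Eq. (14), the densities of $\tau(X)$ and $\tau(S_JX)$ given $s$ are
$$
c(\tau,s)\int_{\mathcal F}\Phi(z)\,dz
\qquad\text{and}\qquad
c(\tau,s)\int_{\mathcal F}\Phi(S_Jz)\,dz,
$$
respectively, with the same change-of-variables factor $c(\tau,s)$.

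The map $z\mapsto z-2Q\Pi z$ sends $\mathcal F$ into itself and induces the identity on $\mathbb R^r/\operatorname{ran}Q$. Its Jacobian along $\mathcal F$ is therefore
$$
\Delta=|\det(I-2Q\Pi)|=|\det(I_J-2P_{JJ})|.
$$
When $\theta>0$, the positive semidefinite block $P_{JJ}$ has trace $\lambda<1/4$. Thus $1-2\lambda\le\Delta\le1$, and the map is a bijection of $\mathcal F$. Moreover,
$$
S_J(z-2Q\Pi z)=z+2S_JP\Pi z.
$$
Insert the factor $\theta\le1$, change variables and discard the region $\Phi(z)=0$. This gives
$$
\mathbb E\,\chi(\tau(S_JX))\ge\mathbb E\Big[\chi\,\theta\,\Delta\,\frac{\Phi(\xi+\delta)}{\Phi(\xi)}\Big],
\qquad \delta=2S_JP\Pi\xi. \tag{21}
$$
Here and below, $\chi$ without an argument means $\chi(\tau(X))$.

**Step 2: expansion of the density.** We work on the event $\theta>0$. Put $Z=\sum_l\psi_l\delta_l$ and $Y^2=\sum_l\delta_l^2/d_l^2$. We claim that
$$
\frac{\Phi(\xi+\delta)}{\Phi(\xi)}\ge1-Z-4(1+|Z|)Y.
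$$
If $Y>1/2$, the right side is negative. If $Y\le1/2$, then $|\delta_l|\le d_l/2$ for every $l$. Taylor's theorem and Eq. (17) bound the logarithm of the ratio below by $-Z-8Y^2$, and $e^u\ge1+u$ proves the claim.

The positive part of the claimed lower bound is at most $1+|Z|$. Multiplying by $\Delta\ge1-2\lambda$ therefore gives
$$
\Delta\,\frac{\Phi(\xi+\delta)}{\Phi(\xi)}\ge1-Z-(1+|Z|)(4Y+2\lambda). \tag{22}
$$

For $i\in J$, we have $\ell_i<1/4$, so $P_{ii}^2\le v_i$ and $\sum_lP_{li}^2/d_l^2\le Y_i^2$. Since $\xi_i\le2$, it follows that
$$
Y\le4\sum_{i\in J}Y_i,\qquad \lambda\le2\sum_{i\in J}Y_i.
$$
Using $S_J=I-2\Pi$, write
$$
Z=Z_0-4\sum_{i\in J}\xi_i\sum_{l\in J}P_{li}\psi_l,
\qquad Z_0=2\sum_{i\in J}\xi_i(P\psi)_i.
$$
Cauchy–Schwarz and Eq. (17) give $|Z-Z_0|\le16\sqrt j\sum_JY_i$, and hence $1+|Z|\le16\sqrt j\sum_JU_i$. Substitution into Eq. (22) yields
$$
\Delta\,\frac{\Phi(\xi+\delta)}{\Phi(\xi)}\ge1-Z_0-C\sqrt j\,\Big(\sum_{i\in J}U_i\Big)\Big(\sum_{i\in J}Y_i\Big). \tag{23}
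$$

**Step 3: cancellation of the linear term.** Fix $i\in J$. We integrate by parts in two ways; all terms are integrable by Eq. (17).

First hold $(\tau,s)$ fixed. The field $z\mapsto\Phi(z)z_iQe_i$ is $C^1$, compactly supported and tangent to $\mathcal F$. Its divergence integrates to zero over $\mathcal F$. Since $\chi\theta$ is constant there,
$$
\mathbb E[\chi\theta\,\xi_i(Q\psi)_i]=\mathbb E[\chi\theta\,(1-\ell_i)]. \tag{24}
$$

Next hold $X=x$ fixed and vary $s_i$, which leaves the transcript unchanged. The joint density of $(s,X)$ is
$$
\prod_l g(s_l)\,e^{-s_l}f(e^{-s_l}x_l).
$$
It is $C^1$ with compact support, and its logarithmic derivative in $s_i$ is $(g'/g)(s_i)-1+\xi_i\psi_i$. By Eqs. (15) and (16), $\theta$ is Lipschitz in $s_i$, with $|\partial_{s_i}\theta|\le16v_i$ almost everywhere. Thus
$$
\mathbb E[\chi\theta\,(\xi_i\psi_i-1)]
=-\mathbb E\big[\chi\,\big(\partial_{s_i}\theta+\theta\,(g'/g)(s_i)\big)\big]. \tag{25}
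$$
Since $P\psi=\psi-Q\psi$, Eqs. (24) and (25) give
$$
\mathbb E[\chi\theta\,\xi_i(P\psi)_i]
=\mathbb E\big[\chi\,\big(\theta\ell_i-\partial_{s_i}\theta-\theta\,(g'/g)(s_i)\big)\big].
$$
We have $\theta\ell_i\le2v_i$ and $\mathbb E|(g'/g)(s_i)|\le C/L$. Summing over $i\in J$ shows that
$$
|\mathbb E[\chi\theta Z_0]|\le36\sum_{i\in J}\mathbb Ev_i+Cj/L. \tag{26}
$$

**Step 4: collection of the errors.** Combine Eqs. (20), (21), (23) and (26), using $v_i\le Y_i$ and $U_i\ge1$. The result is
$$
\mathbb E\,\chi(\tau(S_JX))\ge\mathbb E\Big[\chi\prod_{i\in J}q_i\Big]-\frac{Cj}L-C\sqrt j\;\mathbb E\Big[\Big(\sum_{i\in J}U_i\Big)\Big(\sum_{i\in J}Y_i\Big)\Big].
$$
The last product is at most $\frac j2\sum_{i\in J}(L^{-1/2}U_i^2+L^{1/2}Y_i^2)$. Hence Eq. (5) holds with
$$
\varepsilon_i=C\,\mathbb E\big[L^{-1/2}U_i^2+L^{1/2}Y_i^2\big],
$$
which also absorbs $Cj/L$. These numbers do not depend on $J$ or $\chi$, and Eq. (19) gives $\sum_i\varepsilon_i\le Cr/\sqrt L$. This proves Proposition 1. ∎
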